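\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\MyRe}{Re}
\DeclareMathOperator{\MyIm}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{Admissible decay times and frequencies in the firing rate dynamics of uncoupled integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The two slowest modes of the Fokker-Planck equation turn a population of integrate-and-fire neurons into a damped oscillator with stationary rate $\Phi$, decay time $\tau$ and angular frequency $\omega_0$. Which oscillators can be obtained in this way? The question is addressed for uncoupled neurons with an arbitrary drift, stationary white-noise input and a reflecting lower barrier. When the reset is at the barrier, the eigenvalues are proved to come in ordered couples, and a necessary and sufficient condition on $(\Phi,\tau,\omega_0)$ is derived. In the oscillatory case the admissible region is bounded by Erlang-like neurons on one side and by Poisson neurons with a dead time on the other. When the reset is arbitrary, the set of all non-real eigenvalues $\lambda$ compatible with a given rate is determined exactly. In particular, they all satisfy $|\lambda|>27\Phi/8$, and this constant is optimal.
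\end{abstract}

Spectral expansions of the Fokker-Planck (FP) equation \cite{Knight2000,Mattia2002} lead from integrate-and-fire (IF) neurons to firing rate models with few variables \cite{Schaffer2013,Mattia2016,Augustin2017}. Mattia \cite{Mattia2016} observed that, without coupling, the neuron model enters the resulting equation only through the eigenvalues and the stationary rate $\Phi$. At second order just three numbers are left: $\Phi$, a decay time $\tau$ and an angular frequency $\omega_0$. They have been computed for particular neurons \cite{Mattia2002,Augustin2017,Vinci2021} and approximated from the statistics of the inter-spike intervals (ISI) \cite{Schaffer2013,Pietras2020}, with $\omega_0\simeq2\pi\Phi$ expected at strong drift. A rigorous spectral theory for general drifts is also available \cite{Falorsi2026}. These works go from the neuron to the coefficients. Here the opposite direction is taken, asking which coefficients belong to some neuron. The problem resembles that of locating the eigenvalues of stochastic matrices \cite{Karpelevich1951}, with the firing rate prescribed instead of the number of states. It is solved for neurons reset at their reflecting barrier (Theorem~\ref{th:barrier}), a class containing the VIF neuron \cite{Fusi1999} used as the example in \cite{Mattia2016}. For an arbitrary reset, all possible non-real eigenvalues are found (Theorem~\ref{th:general}).

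\section*{Notation summary}

The model and the known facts needed below are collected first.

An IF neuron is a diffusion $dV=A(V)\,dt+\sigma\,dW$ on a bounded interval $[v_{\min},\theta]$, reflected at $v_{\min}$. The drift $A$ is any continuous function, and $\sigma>0$. On reaching $\theta$ the neuron fires, and it restarts from $H\in[v_{\min},\theta)$ after a refractory period $\tau_0\geq0$.

Let $\psi(v,s)$ solve $\frac12\sigma^2\psi''+A\psi'=s\psi$ with $\psi=1$ and $\psi'=0$ at $v_{\min}$. Setting $a=\exp(-\int2A/\sigma^2)$ and $b=2/(\sigma^2a)$, this reads
\begin{equation}
 \psi'=a\,j,\qquad j'=s\,b\,\psi,\qquad \psi(v_{\min})=1,\quad j(v_{\min})=0 .
\label{eq:system}
\end{equation}
Conversely, any two smooth positive functions $a,b$ define an IF neuron with smooth drift, once $\int\sqrt{ab}\,dv$ is taken as the new potential.

The eigenvalues of the FP operator, with their algebraic multiplicities, are the zeros of
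\[
 e^{s\tau_0}\,\psi(\theta,s)-\psi(H,s)
\]
\cite[Theorem 3.3]{Falorsi2026}. If the two slowest nonzero ones are $\lambda_{\pm1}=-1/\tau\pm i\omega_0$, the second-order equation of \cite{Mattia2016} for the firing rate $\nu$ is
\begin{equation}
 \tau^2\,\ddot\nu+2\tau\,\dot\nu=(1+\tau^2\omega_0^2)(\Phi-\nu).
\label{eq:ode}
\end{equation}
Two real eigenvalues correspond to $\omega_0^2\leq0$.

By Sturm-Liouville theory \cite[Chapter 5]{Teschl2012} and Hadamard's factorization, for $v>v_{\min}$
\[
 \psi(v,s)=\prod_{k\geq1}\bigl(1+s\,t_k(v)\bigr),\qquad t_1(v)>t_2(v)>\dots>0,\qquad \sum_k t_k(v)<\infty .
\]
Moreover, the number of $k$ with $t_k(v)>u$ equals the number of zeros of $\psi(\cdot,-1/u)$ in $(v_{\min},v)$. Let $N(u)$ be the number of zeros of $\psi(\cdot,-1/u)$ in $[H,\theta)$. The Laplace transform of the ISI density is $e^{-s\tau_0}\psi(H,s)/\psi(\theta,s)=e^{-K(s)}$, where
\begin{equation}
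 K(s)=s\,\tau_0+\int_0^\infty\frac{s\,N(u)}{1+su}\,du,\qquad
 \frac1\Phi=K'(0)=\tau_0+\int_0^\infty N(u)\,du ,
\label{eq:K}
\end{equation}
for $s$ off the negative axis. The function $N$ is a nonnegative integer, vanishes for large $u$ and diverges as $u\to0$. If $u'>u$, Sturm's comparison theorem puts a zero of $\psi(\cdot,-1/u)$ between any two zeros of $\psi(\cdot,-1/u')$. Hence
\begin{equation}
 N(u')\leq N(u)+1\qquad\text{for }u'>u .
\label{eq:sturm}
\end{equation}
When $H=v_{\min}$ more is true: $N(u)=\#\{k:t_k(\theta)>u\}$ is nonincreasing. This description of first-passage times is classical \cite{Kent1982,Yamazato1990}, and Eq.~\eqref{eq:sturm} is a form of the level-crossing condition of \cite{Kwasnicki2020}.

Equation~\eqref{eq:K} shows that $\MyIm K>0$ if $\MyIm s>0$, and that $\MyRe K>0$ if $\MyRe s\geq0$ and $s\neq0$. All nonzero eigenvalues therefore have negative real part. Those in the upper half-plane are the solutions of
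\begin{equation}
 K(\lambda)=2\pi i\,n,\qquad n=1,2,\dots
\label{eq:order}
\end{equation}
The integer $n$ will be called the order of $\lambda$.

\section*{Admissible coefficients of the equation for $\nu$}

\subsection*{Three extremal ISI distributions}

Fix $\lambda=-1/\tau+i\omega_0$ with $\tau,\omega_0>0$, and define $\beta\in(0,\pi/2)$ by
\[
 B=\tan\beta=\frac1{\omega_0\tau}.
\]
Three families of ISI distributions will serve for comparison:
\begin{equation}
\begin{array}{lll}
 K_E(s)=m\log(1+st)+\log(1+st'), &\quad& T_E=mt+t',\\[2pt]
 K_M(s)=m\log(1+st)-\log(1+st'), && T_M=mt-t',\\[2pt]
 K_P(s)=s\,d+\log(1+st), && T_P=d+t .
\end{array}
\label{eq:extremal}
\end{equation}
Here $m$ is a positive integer, $0\leq t'<t$, $d>0$, and the $T$'s are the mean intervals. The first is an Erlang distribution followed by a shorter exponential stage. The second is a mixture of two Erlang distributions, with $m-1$ and $m$ stages. The third belongs to a Poisson neuron with dead time $d$. The aim of this subsection is to show that each family has exactly one member with $K(\lambda)=2\pi i$.

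As $t$ runs over $[0,\infty)$, the angle $\varphi=\arg(1+\lambda t)$ increases through $[0,\pi/2+\beta)$, with
\begin{equation}
 t=t(\varphi)=\frac{\cos^2\beta}{\omega_0}\,\bigl[\tan(\varphi-\beta)+\tan\beta\bigr],\qquad
 |1+\lambda t|=\frac{\cos\beta}{\cos(\varphi-\beta)} .
\label{eq:angle}
\end{equation}
A term $\log(1+\lambda t)$ thus adds $\varphi$ to $\MyIm K(\lambda)$, and adds
\[
 g(\varphi)=\log\frac{\cos\beta}{\cos(\varphi-\beta)}+B\varphi
\]
to $\MyRe K(\lambda)+B\MyIm K(\lambda)$. A dead time adds $\omega_0d$ to the former and nothing to the latter. The function $g$ is strictly convex, has $g(0)=g'(0)=0$, and diverges at $\pi/2+\beta$. With $t'=t(\varphi')$, the condition $K(\lambda)=2\pi i$ becomes
\begin{equation}
\begin{array}{llll}
 E:& m\varphi+\varphi'=2\pi, &\quad& m\,g(\varphi)+g(\varphi')=2\pi B,\\[2pt]
 M:& m\varphi-\varphi'=2\pi, && m\,g(\varphi)-g(\varphi')=2\pi B,\\[2pt]
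 P:& \omega_0d+\varphi=2\pi, && g(\varphi)=2\pi B .
\end{array}
\label{eq:conditions}
\end{equation}

Case $P$ clearly has a unique solution. In the other two, $\varphi$ determines $m$ and $\varphi'\in[0,\varphi)$ through the first equation. The left side of the second equation is then a continuous function of $\varphi$, including at the points where $m$ jumps. Between those points its derivative is $m[g'(\varphi)-g'(\varphi')]>0$, and it goes from $0$ to $\infty$. The solution again exists and is unique.

From now on $T_E(\lambda)$, $T_M(\lambda)$ and $T_P(\lambda)$ denote the means of these three solutions. They are continuous in $\lambda$, and their products with $\omega_0$ depend only on $\omega_0\tau$.

At $\varphi=2\pi/k$, with $k$ an integer, the left side just considered equals $2\pi g(\varphi)/\varphi$. The ratio $g(\varphi)/\varphi$ is increasing and equals $B$ at $\varphi=2\beta$. Hence, for the solutions of cases $E$ and $M$,
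\begin{equation}
 \varphi-\frac{2\pi}k\quad\text{and}\quad2\beta-\frac{2\pi}k\quad\text{have the same sign for every }k\geq1 .
\label{eq:bracket}
\end{equation}

\subsection*{Comparing distributions with a common eigenvalue}

Each function in Eq.~\eqref{eq:extremal} has the form~\eqref{eq:K}, with a bounded $N_*$ in place of $N$ and a dead time $d_*$ in place of $\tau_0$:
\[
 N_E=m\,\mathbf 1_{(0,t)}+\mathbf 1_{(0,t')},\qquad
 N_M=m\,\mathbf 1_{(0,t)}-\mathbf 1_{(0,t')},\qquad
 N_P=\mathbf 1_{(0,t)} .
\]
Let $K_*$ be any function of this form, with mean $T_*$ and $K_*(\lambda)=2\pi i$. Suppose that $\lambda$ is an eigenvalue of order $n$ of an IF neuron, and introduce the real measure
\[
 d\eta=(N-nN_*)\,du+(\tau_0-n\,d_*)\,\delta_0 .
\]
Since $K(\lambda)=nK_*(\lambda)$, one has $\int d\eta/(1+\lambda u)=0$. With $D(u)=(1+\lambda u)(1+\bar\lambda u)>0$, this is equivalent to
\begin{equation}
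 \int\frac{d\eta}{D}=\int\frac{u\,d\eta}{D}=0 .
\label{eq:moments}
\end{equation}
For any real $c_1,c_2$, the polynomial $D(u)-\lambda\bar\lambda\,(u-c_1)(u-c_2)$ has degree at most one. Therefore
\begin{equation}
\boxed{\;\frac1\Phi-n\,T_*=\int d\eta=\lambda\bar\lambda\int\frac{(u-c_1)(u-c_2)}{D(u)}\,d\eta\;}
\label{eq:identity}
\end{equation}
The sign of the right side can be read off by placing $c_1$ and $c_2$ where $\eta$ changes sign. This device is the cut criterion of Karlin and Novikoff \cite{Karlin1963}.

One case will be used repeatedly. Assume that $d_*=0$, that $N_*$ vanishes beyond $t$, and that
\begin{equation}
 N(u)<nN_*(u)\ \text{ and }\ u<u'<t\quad\Longrightarrow\quad N(u')\leq nN_*(u').
\label{eq:cut}
\end{equation}
Take $c_2=t$, and let $c_1$ be the infimum of the $u\in(0,t)$ with $N(u)<nN_*(u)$, or $c_1=t$ if there is none. Then $\eta$ is nonnegative on $[0,c_1)$, nonpositive on $(c_1,t)$ and nonnegative beyond $t$. Its density is positive near $0$, where $N$ diverges. Thus
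\begin{equation}
 \text{condition \eqref{eq:cut} implies}\quad 1/\Phi>n\,T_* .
\label{eq:lower}
\end{equation}

\subsection*{An IF neuron with prescribed eigenvalue and rate}

To show that the bounds obtained in this way are the only constraints, neurons have to be constructed. The first step is to approximate
\begin{equation}
 K(s)=\sum_{k=1}^{J}\log(1+st_k)-\log(1+s\,p\,t_1),\qquad t_k\geq0,\quad 0\leq p\leq1,\quad J\geq2 .
\label{eq:finite}
\end{equation}
Let $\chi$ be a smooth function of integral one, positive on $(0,1)$ and zero elsewhere. On $[v_{\min},\theta]=[0,2J]$ put $\tau_0=0$ and
\[
 b(v)=\delta+\sum_{k=1}^J\epsilon^{-k}\chi(v-2k+2),\qquad
 a(v)=\delta+\sum_{k=1}^Jt_k\,\epsilon^{k}\chi(v-2k+1).
\]
Choose $H\in[1,2]$ with $\int_1^H\chi(v-1)\,dv=p$. For $\epsilon,\delta>0$ this is an IF neuron, whose potential crosses a chain of deep wells.

At $\delta=0$, Eq.~\eqref{eq:system} is solved one unit interval at a time. It gives $\psi(H,s)=1+spt_1$, while $\psi_k=\psi(2k,s)$ and $j_k=\epsilon^kj(2k)$ obey
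\[
 j_k=\epsilon\,j_{k-1}+s\,\psi_{k-1},\qquad \psi_k=\psi_{k-1}+t_k\,j_k .
\]
Letting $\delta\to0$ and then $\epsilon\to0$, it follows that
\begin{equation}
 \psi(\theta,s)\to\prod_{k=1}^J(1+st_k),\qquad\psi(H,s)\to1+spt_1 .
\label{eq:approx}
\end{equation}
The approximating functions are continuous in $(s,p,t_1,\dots,t_J)$, and the convergence is uniform on compact sets. The same holds for $K'(0)$ and $K(\lambda)$, since the limits have no zero on the segment $[0,\lambda]$. If only $p=0$ is needed, one can take $H=v_{\min}$ instead.

The second step is to vary the mean within the class~\eqref{eq:finite}, keeping $K(\lambda)=2\pi i$. For $0\leq\varphi_0<\varphi_1<\pi/2+\beta$, $0<\varphi<\pi/2+\beta$ and $\Omega>\pi$, take $t_1=t(\varphi_1)$ and $pt_1=t(\varphi_0)$. Add $l=\lfloor\Omega/\varphi\rfloor$ stages of angle $\varphi$ and one of angle $\Omega-l\varphi$. Padded with zeros, this list of time constants depends continuously on the four parameters. The condition $K(\lambda)=2\pi i$ reads
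\[
 \Omega=2\pi-\varphi_1+\varphi_0,\qquad
 l\,g(\varphi)+g(\Omega-l\varphi)=2\pi B-g(\varphi_1)+g(\varphi_0).
\]
As in case $E$, the left side of the last equation increases continuously from $0$ to $\infty$ with $\varphi$. So $\Omega$, $\varphi$ and the mean $K'(0)$ are continuous functions on the set
\[
 \mathcal S=\{(\varphi_0,\varphi_1):\ \varphi_0\geq0,\ \ 0<g(\varphi_1)-g(\varphi_0)<2\pi B\}.
\]
This set is a half-strip in the coordinates $g(\varphi_0),g(\varphi_1)$, and hence is path-connected. The mean behaves on it as follows.
\begin{itemize}
\item The edge $\varphi_0=0$ contains the solution $E$, with mean $T_E$. As $g(\varphi_1)\to2\pi B$ along this edge, $\varphi\to0$. Since $t(\varphi)=\varphi/\omega_0+O(\varphi^2)$, the mean tends to $T_P$.
\item The set $\mathcal S$ contains the solution $M$, with mean $T_M$. As $g(\varphi_0)\to\infty$ with $g(\varphi_1)-g(\varphi_0)=\pi B$, one has $t_1\to\infty$ and $p\to e^{-\pi B}$. The mean exceeds $(1-p)t_1$, and so it diverges.
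\end{itemize}

The last step removes the approximation error. Let $T\in(T_E,T_P)$, or let $T>T_M$. Choose a path in $\mathcal S$, parametrized by $r\in[0,1]$, with mean smaller than $T$ at $r=0$ and larger than $T$ at $r=1$. In the first case choose it on the edge $\varphi_0=0$, where $p=0$. Replace $\Omega(r)$ and $\varphi(r)$ by $\Omega(r)+\xi_1$ and $\varphi(r)+\xi_2$, with $|\xi_i|\leq h_i$. Then $\MyIm K(\lambda)-2\pi=\xi_1$, and at $\xi_1=0$ the sign of $\MyRe K(\lambda)$ is that of $\xi_2$. Take $h_2$ small, and then $h_1$ small enough. The three functions
\[
 K'(0)-T,\qquad\MyIm K(\lambda)-2\pi,\qquad\MyRe K(\lambda)
\]
now have strictly opposite signs on the opposite faces of the box in $r$, $\xi_1$ and $\xi_2$, respectively. By Eq.~\eqref{eq:approx} these signs persist for the approximating neurons, with suitable fixed $\epsilon,\delta>0$. The Poincar\'e-Miranda theorem then gives a point of the box where all three functions vanish. This proves the following.

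\begin{lemma}
Let $\MyRe\lambda<0<\MyIm\lambda$. For every $T>T_M(\lambda)$ there is an IF neuron with smooth drift, $\tau_0=0$, $\Phi=1/T$ and $K(\lambda)=2\pi i$. For every $T\in(T_E(\lambda),T_P(\lambda))$ there is such a neuron with $H=v_{\min}$.
\end{lemma}

\subsection*{A set of IF neurons reset at the barrier}

Let $H=v_{\min}$ and $t_k=t_k(\theta)$. The eigenvalues are the roots of
\[
 P(s)\equiv e^{s\tau_0}\prod_k(1+st_k)=1 .
\]

\paragraph{Ordering of the spectrum.}
The slowest modes are identified by an argument modeled on the comb picture of Hill's discriminant \cite{Marchenko1975}. For $x\geq0$, the modulus $|P(-x+iy)|$ increases strictly to infinity with $y\geq0$. Let $y(x)$ be the smallest $y\geq0$ at which it is at least $1$. The curve $s(x)=-x+iy(x)$ is continuous and avoids the zeros of $P$. It contains every eigenvalue of the closed upper half-plane. Put $\Theta(x)=\MyIm K(s(x))$, with boundary values taken from above.

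The set where $y(x)>0$ is $\{x:|P(-x)|<1\}$, a locally finite union of open intervals. There $\MyRe K(s(x))=0$ and $\MyIm K'<0$, so that
\[
 \frac{d\Theta}{dx}=-\frac{|K'|^2}{\MyIm K'}>0 .
\]
On each of the remaining closed intervals, $\Theta=\pi\,\#\{k:t_k>1/x\}$ is constant. Furthermore, $\Theta$ vanishes only at $x=0$, and $\Theta(x)\geq\frac\pi2\#\{k:t_k>1/x\}\to\infty$. For each $n\geq1$, the level set $\Theta=2\pi n$ is therefore of one of two kinds.
\begin{itemize}
\item It is a single point with $y>0$. This gives two simple conjugate eigenvalues.
\item It is a closed interval, possibly a point, contained in $(1/t_{2n},1/t_{2n+1})$. Between these two zeros $\log P(-x)$ is strictly concave. This gives two simple real eigenvalues, or a double one.
\end{itemize}
There are no other nonzero eigenvalues. They thus form couples $\lambda_{\pm n}$, and both members of a couple decay more slowly than those of the next.

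\paragraph{A non-real first couple.}
Let $\lambda=\lambda_{+1}$, which has order one. If $u<u'<t$ and $N(u)<N_E(u)\leq m+1$, then
\[
 N(u')\leq N(u)\leq m\leq N_E(u').
\]
So condition~\eqref{eq:cut} holds, and $1/\Phi>T_E$.

For the opposite bound use Eq.~\eqref{eq:identity} with $K_P$, $c_1=0$ and $c_2=t_1$. The atom at $0$ does not contribute. On $(0,t_1)$ one has $N\geq1\geq N_P$, with $N>N_P$ near $0$. Beyond $t_1$ one has $N=0\leq N_P$. Hence $1/\Phi<T_P$. The same argument with $N_E$ in place of $N$ shows that $T_E<T_P$.

Conversely, by the Lemma every mean between these bounds is attained with $\lambda$ of order one, that is, with $\lambda=\lambda_{+1}$.

\paragraph{A real first couple.}
For $\lambda_{-1}\leq\lambda_{+1}<0$ define
\begin{equation}
 q(s)=\Bigl(1-\frac s{\lambda_{+1}}\Bigr)\Bigl(1-\frac s{\lambda_{-1}}\Bigr),\qquad
 \Phi_{\max}=\max_{\lambda_{+1}<s<0}|s|\,q(s).
\label{eq:phimax}
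\end{equation}
The cubic $P_*(s)=1+s\,q(s)/\Phi_{\max}$ has a double zero in $(\lambda_{+1},0)$ and a simple one below $\lambda_{-1}$. It is therefore $e^{K_E}$ for a distribution with $m=2$ and mean $1/\Phi_{\max}$.

Suppose that $\lambda_{\pm1}$ is the first couple of a neuron. Then $N=N_E=2$ on a neighborhood of $[-1/\lambda_{-1},-1/\lambda_{+1}]$, and the measure $\eta$, taken with $n=1$, vanishes there. The function $F(s)=\int s\,d\eta/(1+su)$ is thus analytic near $[\lambda_{-1},\lambda_{+1}]$ and real on this segment, and $e^F=P/P_*$. It follows that $F$ vanishes at $\lambda_{\pm1}$, to second order if they coincide. This gives Eq.~\eqref{eq:moments} with $D(u)=(1+\lambda_{+1}u)(1+\lambda_{-1}u)$, which is positive on the support of $\eta$. Equations~\eqref{eq:identity} and~\eqref{eq:lower} then hold with $\lambda_{+1}\lambda_{-1}$ in place of $\lambda\bar\lambda$. Condition~\eqref{eq:cut} is checked as before, and so $\Phi<\Phi_{\max}$.

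Conversely, let $0<\Phi<\Phi_{\max}$, and let $Q$ range over a small closed ball of real quadratics centered at $Q_0=q/\Phi$. The cubic $1+sQ(s)$ has three simple zeros, two in $(\lambda_{+1},0)$ and one below $\lambda_{-1}$. Approximate it as in Eq.~\eqref{eq:approx}, with $H=v_{\min}$. Let $R(Q)$ be the quadratic interpolating $(\psi(\theta,s)-1)/s$ at $0,\lambda_{+1},\lambda_{-1}$, counted with multiplicity. The map $R$ is continuous and can be made uniformly close to the identity. Brouwer's theorem, applied to $Q\mapsto Q_0+Q-R(Q)$, gives a $Q$ with $R(Q)=Q_0$. The corresponding neuron has rate $\Phi$ and eigenvalues $\lambda_{\pm1}$. By Hurwitz's theorem exactly two zeros of $\psi(\theta,\cdot)$ lie to their right, so they form the first couple.

Collecting the three parts:

\begin{theorem}\label{th:barrier}
For an IF neuron with $H=v_{\min}$, the nonzero eigenvalues form couples $\lambda_{\pm n}$, each complex conjugate or real, strictly ordered by their real parts. Let $\Phi>0$, and let $\lambda_{\pm1}$ be two conjugate or real numbers with negative real part. They are the rate and the slowest couple of such a neuron if and only if
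\begin{equation}
\boxed{\;
\begin{array}{ll}
 T_E(\lambda_{+1})<1/\Phi<T_P(\lambda_{+1}) &\quad\text{when }\MyIm\lambda_{+1}>0,\\[4pt]
 \Phi<\Phi_{\max} &\quad\text{when }\lambda_{-1}\leq\lambda_{+1}<0,
\end{array}\;}
\label{eq:barrier}
\end{equation}
with the bounds defined by Eqs.~\eqref{eq:extremal}--\eqref{eq:conditions} and~\eqref{eq:phimax}. The neuron can always be chosen with smooth drift and $\tau_0=0$.
\end{theorem}

This lists all the equations~\eqref{eq:ode} arising in this class, and proves for it the arrangement in couples noted in \cite{Mattia2016}. Three consequences follow, all for $H=v_{\min}$.

i) \emph{Weak damping locks the frequency to the rate, whatever the drift.} Let $B\to0$. For $E$, Eq.~\eqref{eq:bracket} gives $\varphi=2\beta+O(\beta^2)$ and $m=\pi/\beta+O(1)$. For $P$ one finds $\varphi=\sqrt{4\pi B}\,(1+O(B))$. Inserting these values in
\[
 \omega_0\,t(\varphi)=\cos^2\beta\,\Bigl[\varphi+\tfrac13(\varphi-\beta)^3+\tfrac13\beta^3+O(\varphi^5+\beta^5)\Bigr],
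\]
the exact range of $\omega_0/2\pi\Phi$ at fixed $\omega_0\tau=1/B$ becomes
\begin{equation}
 1-\frac23B^2+O(B^3)\;<\;\frac{\omega_0}{2\pi\Phi}\;<\;1+\frac{4\sqrt\pi}3B^{3/2}+O(B^2).
\label{eq:horn}
\end{equation}
For example, solving Eq.~\eqref{eq:conditions} gives a range of about $(0.993,1.07)$ at $\omega_0\tau=10$, and of about $(0.64,6.5)$ at $\omega_0\tau=1$.

ii) \emph{The slowest eigenvalue cannot be small compared with the rate:}
\[
 |\lambda_{+1}|>3\sqrt3\,\Phi\quad\text{if it is non-real},\qquad
 |\lambda_{+1}|>4\,\Phi\quad\text{if it is real}.
\]
For the first bound, consider the gamma distribution $K_*(s)=(\pi/\beta)\log(1+s\,t(2\beta))$. It has $K_*(\lambda)=2\pi i$, and condition~\eqref{eq:cut} holds because $N$ is nonincreasing. Hence $|\lambda|/\Phi>2\pi\sin\beta/\beta$, which is at least $3\sqrt3$ for $\beta\leq\pi/3$. For $\beta>\pi/3$ the solution $E$ has $m=2$. The leading coefficient of the cubic $e^{K_E}-1$ is then $T_E/|\lambda|^2=t^2t'\leq(T_E/3)^3$, so that $|\lambda|T_E\geq3\sqrt3$. At $\beta=\pi/3$ one has $|\lambda|T_E=3\sqrt3$, and the constant is optimal. The second bound follows from $\Phi_{\max}<|\lambda_{+1}|/4$, and it is approached as $\lambda_{-1}\to-\infty$.

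iii) \emph{Regular firing forces oscillations.} Let $\kappa_*e^{\kappa_*}=1/e$. If the first couple is real, the coefficient of variation of the ISI satisfies
\[
 c_v>\frac1{\sqrt2\,(1+\kappa_*)}\simeq0.553 .
\]
Indeed, put $S=t_1+t_2$, $1/\Phi=(1+\kappa)S$ and $w=|\lambda_{+1}|S/2>1$. Bound the product of the first two factors of $P(\lambda_{+1})$ by the inequality of arithmetic and geometric means, and the others by $1-z<e^{-z}$. This gives $1<(w-1)e^{-\kappa w}\leq e^{-\kappa-1}/\kappa$, so $\kappa<\kappa_*$. The claim follows from $c_v^2=\Phi^2\sum_kt_k^2>\Phi^2S^2/2$.

This constant is optimal as well. For $\kappa<\kappa_*$, take two stages of mean $S/2$ and many equal ones of total mean $\kappa S$. Then $P>1$ somewhere between its second and third zeros. The neurons approximating this distribution have a real first couple, and $c_v$ is as close as desired to $1/[\sqrt2(1+\kappa)]$.

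\subsection*{The case of an arbitrary reset potential}

For $H>v_{\min}$ the function $N$ need not be monotone, but Eq.~\eqref{eq:sturm} is enough for a comparison with the Erlang mixture. Let $\lambda$ be an eigenvalue of order $n$. The function $N_M$ is integer-valued and nondecreasing on $(0,t)$. If $u<u'<t$ and $N(u)<nN_M(u)$, then
\[
 N(u')\leq N(u)+1\leq nN_M(u)\leq nN_M(u').
\]
So condition~\eqref{eq:cut} holds, and $1/\Phi>nT_M$. The Lemma provides the converse.

\begin{theorem}\label{th:general}
Let $\Phi>0$ and $\MyIm\lambda>0$. There is an IF neuron with rate $\Phi$ having $\lambda$ among its eigenvalues if and only if
\begin{equation}
\boxed{\;\MyRe\lambda<0\quad\text{and}\quad\Phi\,T_M(\lambda)<1\;}
\label{eq:general}
\end{equation}
The neuron can be chosen with smooth drift and $\tau_0=0$. Moreover, every eigenvalue of order $n$ satisfies $n\,\Phi\,T_M(\lambda)<1$.
\end{theorem}

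With $z=1+\lambda t$ and $p=t'/t$, the curve $\Phi T_M(\lambda)=1$ consists of arcs
\[
 \lambda/\Phi=(m-p)(z-1),\qquad z^m=p\,z+1-p,\qquad m=3,4,\dots
\]
They meet at the Erlang points $m(e^{2\pi i/m}-1)$, which accumulate at $2\pi i$. The same trinomials describe some of the boundary arcs for stochastic matrices \cite{Karpelevich1951}.

Two bounds in closed form result for every non-real eigenvalue $\lambda=-1/\tau+i\omega_0$ of order $n$:
\begin{equation}
\boxed{\;\omega_0+\frac1{\omega_0\tau^2}>2\pi n\,\Phi,\qquad|\lambda|>\frac{27}8\,n\,\Phi\;}
\label{eq:explicit}
\end{equation}
To derive them, use the angle $\alpha=\arg(1+\lambda u)$ as integration variable. Then $\int N_M\,d\alpha=2\pi$, and Eq.~\eqref{eq:angle} gives
\[
 |\lambda|\,T_M=\cos\beta\,\Bigl[2\pi+\int N_M\tan^2(\alpha-\beta)\,d\alpha\Bigr].
\]
Dropping the integral yields the first bound. For the second, note that $m\geq3$ because $\varphi<\pi$. If $m\geq4$, Eq.~\eqref{eq:bracket} shows that $\beta<\pi/3$ and $\varphi>\beta$. Thus $N_M\geq3$ for $0<\alpha<\beta$, and
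\[
 |\lambda|\,T_M\geq(2\pi-3\beta)\cos\beta+3\sin\beta\geq\frac{\pi+3\sqrt3}2>\frac{27}8 ,
\]
the middle expression being decreasing in $\beta$. If $m=3$, then $z^2+z+1-p=0$, and the arc corresponds to $0\leq p<3/4$. On it $|z-1|^2=3-p$, so that $|\lambda|T_M=(3-p)^{3/2}>27/8$. Letting $p\to3/4$ shows that the constant in $|\lambda|>27\Phi/8$ cannot be improved.

The expansion of $T_M$ for $B\to0$ is obtained exactly as that of $T_E$. The lower bound in Eq.~\eqref{eq:horn} therefore holds for any reset, whereas by Theorem~\ref{th:general} there is no upper bound. In other words, a weakly damped mode cannot oscillate much more slowly than the neurons fire, but it can oscillate much faster. The neurons constructed for large $T$ do so by bursting: after a spike they may fall below the reset and pause for a long time.

The bounds in Eqs.~\eqref{eq:general} and~\eqref{eq:explicit} extend, as non-strict inequalities, to $v_{\min}=-\infty$ when $b$ is integrable there. This covers the leaky and exponential IF neurons, with non-real eigenvalues understood as the roots of Eq.~\eqref{eq:order}. Indeed, as the barrier recedes, the probability of reaching it within an ISI vanishes, so $K(s)$ converges for $s>0$. The mean $\tau_0+\int_H^\theta a(v)\int_{v_{\min}}^vb$ converges too. By Eq.~\eqref{eq:K} the functions $K$ are then locally bounded off the negative axis. The theorems of Vitali and Hurwitz make each root a limit of roots of the same order with a finite barrier, and $T_M$ is continuous.

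Two limits of these results should be kept in mind. Theorem~\ref{th:general} locates the non-real eigenvalues, but does not assert that a given one can be made the slowest, since with $H>v_{\min}$ a real mode may come first. Both theorems also concern a fixed input, and no claim is made about the poles of a synaptically coupled network.

\begin{thebibliography}{99}

\bibitem{Knight2000} B. W. Knight. Dynamics of encoding in neuron populations: some general mathematical features. \emph{Neural Comput.} 12, 473 (2000).

\bibitem{Mattia2002} M. Mattia and P. Del Giudice. Population dynamics of interacting spiking neurons. \emph{Phys. Rev. E} 66, 051917 (2002).

\bibitem{Schaffer2013} E. S. Schaffer, S. Ostojic and L. F. Abbott. A complex-valued firing-rate model that approximates the dynamics of spiking networks. \emph{PLoS Comput. Biol.} 9, e1003301 (2013).

\bibitem{Mattia2016} M. Mattia. Low-dimensional firing rate dynamics of spiking neuron networks. arXiv:1609.08855 (2016).

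\bibitem{Augustin2017} M. Augustin, J. Ladenbauer, F. Baumann and K. Obermayer. Low-dimensional spike rate models derived from networks of adaptive integrate-and-fire neurons: comparison and implementation. \emph{PLoS Comput. Biol.} 13, e1005545 (2017).

\bibitem{Vinci2021} G. V. Vinci and M. Mattia. A `Rosetta stone' for the population dynamics of spiking neuron networks. arXiv:2111.03621 (2021).

\bibitem{Pietras2020} B. Pietras, N. Gallice and T. Schwalger. Low-dimensional firing-rate dynamics for populations of renewal-type spiking neurons. \emph{Phys. Rev. E} 102, 022407 (2020).

\bibitem{Falorsi2026} L. Falorsi, G. V. Vinci and M. Mattia. Spectral theory for population density dynamics of spiking neurons with refractoriness. arXiv:2607.20699 (2026).

\bibitem{Karpelevich1951} F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 15, 361 (1951).

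\bibitem{Fusi1999} S. Fusi and M. Mattia. Collective behavior of networks with linear (VLSI) integrate-and-fire neurons. \emph{Neural Comput.} 11, 633 (1999).

\bibitem{Teschl2012} G. Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society (2012).

\bibitem{Kent1982} J. T. Kent. The spectral decomposition of a diffusion hitting time. \emph{Ann. Probab.} 10, 207 (1982).

\bibitem{Yamazato1990} M. Yamazato. Hitting time distributions of single points for 1-dimensional generalized diffusion processes. \emph{Nagoya Math. J.} 119, 143 (1990).

\bibitem{Kwasnicki2020} M. Kwa\'snicki. A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} 373, 2255 (2020).

\bibitem{Karlin1963} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251 (1963).

\bibitem{Marchenko1975} V. A. Marchenko and I. V. Ostrovskii. A characterization of the spectrum of Hill's operator. \emph{Mat. Sb.} 97, 540 (1975).

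\end{thebibliography}

\end{document}
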